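# Lower Bounds on Exact Algorithms and Models for the 2-Dimensional Cell Suppression Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far exact methods for cell suppression, such as the branch-and-cut algorithm of Fischetti and Salazar, can be improved in the worst case. Our tables have $n$ rows, a regularly growing number $m\le n$ of columns, and integer data, including arbitrary protection levels, bounded by a polynomial in $n$. Two results are proved under the Exponential Time Hypothesis. If cells have individual upper bounds and $m\ge n^\varepsilon$, no algorithm runs in time $2^{o(nm)}$. Trying all suppression patterns is thus optimal up to a constant in the exponent. If the attacker only knows that entries are nonnegative, weights equal cell values, and $m\ge\varepsilon\log n$, the best possible exponent is $\min\{nm,2^m\}$ up to polylogarithmic factors. Combined with a theorem of Pelleriti and Pokutta, our constructions give the same lower bounds, with no complexity assumption, on the size of exact linear and semidefinite formulations.

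**Keywords:** Cell Suppression, Exponential Time Hypothesis, Extended Formulations.

## 1 Introduction

A few cells of a statistical table may reveal too much about individual respondents. Blanking these *sensitive* cells is seldom enough, because an *attacker* can combine the other entries, the totals and prior knowledge to recover them. Further cells must then be withheld, and the publisher wants to lose as little information as possible.

| | A | B | C | D | Total |
|---|---|---|---|---|---|
| I | **1** | 0 | 1 | 1 | 3 |
| II | 0 | 1 | 1 | 1 | 3 |
| III | 0 | 0 | 1 | 0 | 1 |
| IV | 0 | 0 | 0 | 1 | 1 |
| Total | 1 | 1 | 3 | 3 | 8 |

*Figure 1: A table with public totals and entries known to lie in $[0,1]$.*

In Figure 1, rows I and II add up to 6. Columns A and B can supply at most 2 of this amount, and columns C and D at most 4. The attacker therefore knows the upper right and lower left quarters, whatever is suppressed. The totals have split the table into two independent parts, and cell (I, A) stays hidden only if the whole upper left quarter is withheld. One of our constructions uses this effect on a large scale.

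In general, the table has $n$ rows and $m\le n$ columns of *internal* cells, plus marginal totals. A cell $(i,j)$ has a value $a_{ij}$, a weight $w_{ij}\ge0$, and a range $[a_{ij}-lb_{ij},\,a_{ij}+ub_{ij}]$ known to the attacker. Each cell in the set $PS$ of sensitive cells has protection levels $LPL$ and $UPL$. A pattern $SUP\supseteq PS$ is *feasible* if every sensitive cell can take both values $a_{ij}-LPL$ and $a_{ij}+UPL$ in tables that respect the ranges and agree with $a$ outside $SUP$. The *Cell Suppression Problem* (CSP) asks for a feasible pattern of minimum weight. We consider two classes of instances.

- In a *positive* instance all values are positive and all ranges are $[0,+\infty)$. Each non-sensitive cell, marginal or not, has weight $a_{ij}$, and sensitive cells have weight 0. These are the ranges and weights used for the real-world tables in [5].
- In a *bounded* instance each internal cell has a finite range $[0,u_{ij}]$, and the totals are public.

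CSP is strongly NP-hard; see Kelly, Golden and Assad [14] and Kao [12]. Gusfield [7] solved a special case in polynomial time. Fischetti and Salazar [5] solved very large instances to optimality by branch-and-cut, and suggested looking for further classes of inequalities. We know of no earlier lower bound for CSP that identifies the exponent of the running time or of the model size.

The closest results we know concern other problems, and assume the Exponential Time Hypothesis (ETH) that 3-SAT needs time exponential in the number of variables. Kowalik and Socała [16] exclude time $2^{o(n^2)}$ for list edge coloring of simple $n$-vertex graphs. Eiben, Knop, Panolan and Suchý [4] obtain an exponent almost quadratic in the number of terminals for directed Steiner network. Doubly exponential bounds are known for block-structured integer programs [9, 15].

In this paper we prove the bounds of Table 1, where $\kappa:=\min\{nm,2^m\}$, $\varepsilon>0$ is fixed, $C$ is an absolute constant, and logarithms are binary. All finite data are integers bounded by a fixed power of $n$, so the difficulty does not come from large numbers.

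| Instances | Columns | Lower bound | Upper bound |
|---|---|---|---|
| positive | $m\ge\varepsilon\log n$ | $\kappa/(\log\kappa)^C$ | $\kappa\log\kappa$ |
| positive | $m\ge(1+\varepsilon)\log n$ | $nm/\log n$ | $nm$ |
| bounded | $m\ge C\log n$ | $nm\log m/\log n$ | $nm$ |
| bounded | $m\ge n^\varepsilon$ | $nm$ | $nm$ |

*Table 1: Worst-case exponents, up to constant factors. The lower bounds hold for running time under ETH when $m$ grows regularly with $n$ (Theorem 5.1), and for formulation size unconditionally (Theorem 5.2).*

Section 2 recalls the network model and proves the upper bounds. Sections 3 and 4 encode a graph of bounded degree in a positive and in a bounded instance, respectively. The challenge is that the graph may have far more vertices than the table has rows and columns, so each flow must check many edges at once. Section 5 derives the lower bounds, and Section 6 lists what remains open.

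## 2 The network model and an upper bound

### 2.1 Protection as a flow condition

We use the incremental network of [5, Section 2]. It has a node for each row and each column, including the marginal ones. Each suppressed cell contributes two opposite arcs between its row and its column. For an internal cell, the arc leaving the row has capacity $ub_{ij}$ and the arc leaving the column has capacity $lb_{ij}$.

We may assume $LPL\le lb_{ij}$ and $UPL\le ub_{ij}$ for each sensitive cell, since otherwise no pattern is feasible. A protection level is then met exactly when, after the two arcs of the cell are deleted, a flow of that value can be sent between its ends in a prescribed direction. For the lower level of an internal cell, the direction is from the row to the column. Supersets of feasible patterns are feasible.

### 2.2 A dynamic program

A cut interacts with a row only through the side of that row and the set of columns on the source side. We can therefore summarize rows by their cut functions, as in the mimicking networks of [8].

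**Theorem 2.1** *CSP with integer data bounded by a polynomial in $n$ can be solved in time $2^{O(\min\{nm,\;2^m\log n\})}$.*

**Proof.** Checking all patterns takes time $2^{O(nm)}$.

For the other bound, truncate all capacities at the largest protection level $U$; this does not affect feasibility. Let $X_i$ be the set of suppressed cells in row $i$. For a set $T$ of column nodes, let $f_i(T)$ be the smaller of the capacity from $T$ to row $i$ and the capacity from row $i$ to the columns outside $T$.

Consider a protection level of a cell in row $i$, and the cuts for it whose source side contains exactly the columns in $T$. The side of row $i$ is prescribed, so its contribution is determined by $X_i$. Every other row $l$ chooses its side independently, and its least contribution is $f_l(T)$. Hence all requirements of row $i$ together read
$$\sum_l f_l(T)\ge d_i(T)\qquad\text{for all }T,$$
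where $d_i(T)\in\{0,\dots,(m+2)U\}$ can be computed from $X_i$.

Process the rows in order, trying every $X_i$ that contains the sensitive cells of the row. Store the least weight for each value of the pair of functions $(\sum f_l,\max d_l)$ over the rows processed. At the end, accept the pairs whose first member dominates the second. There are $(nU)^{O(2^m)}$ pairs. □

### 2.3 Tools for the lower bounds

For a graph $G$, let $\tau(G)$ be the minimum size of a vertex cover, and $VC(G)$ the convex hull of the incidence vectors of its vertex covers. We use three known results.

**Fact 1** [10, 11] *Under ETH, $\tau(G)$ cannot be computed in time $2^{o(\nu)}$ for $\nu$-vertex graphs of maximum degree 3.*

**Fact 2** (Pelleriti and Pokutta [18, Main Theorem 4]) *There is a constant $\Delta\ge3$ such that, for every large $\nu$, some $\nu$-vertex graph of maximum degree at most $\Delta$ has a stable set polytope whose linear and semidefinite extended formulations all have size $2^{\Omega(\nu)}$.*

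Size means the number of inequalities or the order of the matrix. The same bound holds for $VC(G)$, which is the image of the stable set polytope under $x\mapsto\mathbf 1-x$. Fact 2 sharpens the linear bound $2^{\Omega(\nu/\log\nu)}$ of [6].

**Fact 3** (Beneš [2], Waksman [22]) *Let $\beta(\ell):=\min\{\ell,2d-\ell\}$. Every permutation of $\{0,1\}^d$ can be obtained by applying, in order, permutations $\pi_1,\dots,\pi_{2d-1}$ such that $\pi_\ell$ changes no coordinate other than $\beta(\ell)$. They can be found in time $2^{O(d)}$.*

From now on $G$ has $\nu$ vertices, at least one edge, and maximum degree at most $\Delta$. The *polytope* of a CSP instance is the convex hull of the incidence vectors of its feasible patterns. We say that an instance *encodes* $G$ if:

- its optimal value is $\tau(G)$ plus a number supplied by the construction; and
- some face of its polytope projects onto $VC(G)$.

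## 3 Positive instances

We place a subdivision of $G$ in the cells of a table. Edges that share a pair of rows will be checked by a single flow, which finds those rows through a small set of address columns. Routing a hard instance through a fixed host is a familiar idea; see Marx [17]. Singling out a node by a set of terminals also appears in [13].

### 3.1 Placing the graph

Let $g,h\ge1$ and $d:=g+h$, and assume $\nu\le2^d$. Obtain $G'$ by inserting $2d$ new vertices in each edge of $G$.

**Lemma 3.1** *The vertices of $G'$ can be placed in distinct cells of a grid $I\times J$, with $|I|=O(d2^h)$ and $|J|=3\cdot2^g$, so that:*

*(a) each edge has its ends in a pair $k$ of distinct rows and a pair $e$ of distinct columns, and $k\times e$ contains no other vertex;*

*(b) the sets $\mathcal K$ of row pairs and $\mathcal E$ of column pairs arising from edges have sizes $O(d2^h)$ and $O(2^g)$;*

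*(c) each row $i$ has a nonempty address $A_i\subseteq\mathcal A$, where $|\mathcal A|=h+O(\log d)$, and $A_l\not\subseteq A_i\cup A_{i'}$ whenever $\{i,i'\}\in\mathcal K$ and $l\notin\{i,i'\}$.*

**Proof.** Identify $V(G)$ with a subset of $\{0,1\}^d$. Orient the edges arbitrarily and split them greedily into at most $2\Delta-1$ matchings. For each matching $\gamma$, apply Fact 3 to the permutation that swaps the ends of its edges. An edge $(v,v')$ of $\gamma$ gives a sequence $v_0=v$, $v_\ell=\pi_\ell(v_{\ell-1})$, ending with $v_{2d-1}=v'$. Put also $v_{2d}:=v'$.

Introduce a base layer, of *type* 0, and layers $(\gamma,\ell)$ for $1\le\ell\le2d$, of type 1 for odd $\ell$ and type 2 for even $\ell$. A row consists of a layer and a string $u\in\{0,1\}^h$. A column consists of a type and a string in $\{0,1\}^g$. Let $\rho$ be the cyclic left shift of $\{0,1\}^g$.

Place an original vertex $(y,u)\in\{0,1\}^g\times\{0,1\}^h$ in row $(\text{base},u)$ and column $(0,y)$. If $v_\ell=(y,u)$, place the $\ell$-th new vertex of the edge in row $((\gamma,\ell),u)$ and column $(\theta,\rho^{\beta(\ell)}y)$, where $\theta$ is the type of the layer. For fixed $\gamma$ and $\ell$ the map $v\mapsto v_\ell$ is injective, so no cell is used twice.

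Every vertex lies in a row and a column of the same type, and adjacent vertices have different types. This gives (a).

Only $O(d)$ pairs of layers are joined by edges. Along an edge, $u$ changes in at most one coordinate, which is determined by the pair of layers. The column string either stays the same, or is shifted by one place in some direction and then possibly has its last bit flipped. Indeed, $\rho^b$ moves coordinate $b$ to the last place for $1\le b\le g$. This gives (b).

For (c), let the *tag* of a row be a binary encoding, of fixed length $O(\log d)$, of its layer and of the numbers $\sum_r u_r$ and $\sum_r ru_r$. These are the checksums of Berger [3] and of Varshamov and Tenengolts [21]. A row of type $\theta$ receives the address
$$\{r:u_r=1\}\ \cup\ \{(\theta,b,\mathrm{tag}_b): b\text{ a position of the tag}\}.$$

Suppose $A_l\subseteq A_i\cup A_{i'}$ with $\{i,i'\}\in\mathcal K$. As $i$ and $i'$ have different types, $l$ has the type and the tag of one of them, say $i$. The strings of $l$ and $i$ then have supports of equal size and equal sum. Both supports lie in the union of the supports for $i$ and $i'$, which has at most one more element. So each omits at most one element of this union, and the sum identifies that element. Hence $l=i$. □

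### 3.2 The table

The rows of the table are the members of $I$, a row $s_k$ for each $k\in\mathcal K$, a row $p_j$ for each $j\in J$, two rows $z$ and $o$, and a spare row. The columns are the members of $J$, $\mathcal E$ and $\mathcal A$, two columns $t$ and $o'$, and a spare column.

Let $M$ be the number of internal cells plus one. Put $B:=|\mathcal E|$ and $\Lambda:=B\sum_{i\in I}|A_i|$. For $k=\{i,i'\}\in\mathcal K$, put $A_k:=A_i\cup A_{i'}$ and
$$L_k:=M\Big(\Lambda|A_k|+B\sum_{l\in I\setminus k}|A_l\cap A_k|+B\Big).\tag{1}$$

The sensitive cells are the following.

| Cell | Condition | Value |
|---|---|---|
| $(s_k,t)$ | $k\in\mathcal K$ | $L_k$ |
| $(z,\alpha)$ | $\alpha\in\mathcal A$ | $\Lambda M$ |
| $(i,\alpha)$ | $i\in I$, $\alpha\in A_i$ | $BM$ |
| $(p_j,j)$ | $j\in J$ | $BM$ |
| $(z,e)$ | $e\in\mathcal E$ | $M$ |
| $(s_k,\alpha)$ | $\alpha\in A_k$ | 1 |
| $(s_k,e)$ | no edge has row pair $k$ and column pair $e$ | 1 |
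| $(p_j,e)$ | $j\in e$ | 1 |
| $(z,t)$ | | 1 |
| cells of row $o$ or column $o'$ | outside the spare lines | 1 |

Each cell $(s_k,t)$ has $LPL=L_k$. All other lower and upper levels equal 1. Among the non-sensitive internal cells, those holding a vertex of $G'$ have value 1 and all others have value $M$. Ranges and weights are those of a positive instance. A suppressed internal cell thus gives an arc of infinite capacity from its row to its column, and an opposite arc whose capacity is its value.

**Lemma 3.2** *For $X\subseteq V(G')$, the pattern $PS\cup X$ is feasible if and only if $X$ is a vertex cover of $G'$.*

**Proof.** A sensitive cell $(r,c)$ with $r\ne o$ and $c\ne o'$ forms a rectangle of sensitive cells with row $o$ and column $o'$. These rectangles cover $PS$. Their corners can be changed by $\pm1$ in alternation, so all levels equal to 1 are met. It remains to decide whether $L_k$ units can be sent from $s_k$ to $t$ without using cell $(s_k,t)$.

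Suppose $X$ is a vertex cover. We use three families of paths, one for each term of (1).

1. For each $\alpha\in A_k$, send $\Lambda M$ units along $s_k,\alpha,z,t$.
2. For each $l\in I\setminus k$, choose $\alpha_l\in A_l\setminus A_k$ by Lemma 3.1(c). For each $\alpha\in A_l\cap A_k$, send $BM$ units along $s_k,\alpha,l,\alpha_l,z,t$.
3. For each $e\in\mathcal E$, send $M$ units. Use the path $s_k,e,z,t$ if $(s_k,e)$ is sensitive. Otherwise $k\times e$ contains an edge, and hence a cell $(i,j)\in X$. Use the path $s_k,\alpha,i,j,p_j,e,z,t$ for some $\alpha\in A_i$.

Different families share no arc of finite capacity. The second family carries at most $\Lambda M$ units in total and the third carries $BM$, so all capacities are respected.

Conversely, suppose $X$ misses both ends of an edge with row pair $k$ and column pair $e^*$. Consider the node set
$$S:=\{s_k,o'\}\cup k\cup A_k\cup(\mathcal E\setminus\{e^*\})\cup\{j,p_j: j\in J\setminus e^*\}.$$
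By Lemma 3.1(a), no cell of $k\times e^*$ is suppressed. Hence every suppressed cell in a row of $S$, other than $(s_k,t)$, has its column in $S$. No arc of infinite capacity leaves $S$.

The arcs of capacity greater than 1 that leave $S$ go from $A_k$ to $z$, from $A_k$ to $I\setminus k$, and from $\mathcal E\setminus\{e^*\}$ to $z$. Their capacities sum to $L_k-M$. There are fewer than $M$ arcs of capacity 1. The cut therefore has capacity less than $L_k$. □

Removing the subdivision, as in [19] and [1], gives the first encoding.

**Theorem 3.1** *Let $g,h\ge1$ and $\nu\le2^{g+h}$. In time $2^{O(g+h)}$ one can construct a positive instance that encodes $G$, has data bounded by $2^{O(g+h)}$, and has*
$$O\big((g+h)2^h+2^g\big)\ \text{rows}\qquad\text{and}\qquad h+O\big(2^g+\log(g+h)\big)\ \text{columns}.$$

**Proof.** The bounds follow from Lemma 3.1 and the construction. Thanks to the spare lines, every total is at least $M$. So every non-sensitive cell outside $V(G')$ weighs more than all of $V(G')$ together, and by Lemma 3.2 the optimal value is $\tau(G')$.

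Covering the path that replaces an edge takes $d$ new vertices if an end of the edge is chosen, and $d+1$ otherwise. Hence $\tau(G')=\tau(G)+d|E(G)|$.

Setting to 0 the variables of the non-sensitive cells outside $V(G')$ gives a face isomorphic to $VC(G')$. On each path, split the new vertices into $d$ consecutive pairs, and make the inequality $x_v+x_{v'}\ge1$ tight for each pair. A subset of $V(G)$ extends to a cover in this smaller face exactly when it covers $G$. The face thus projects onto $VC(G)$. □

Adding further spare rows and columns, filled with the same value $M$, preserves the encoding.

## 4 Bounded instances

Section 3 loses a logarithmic factor because it uses $\Theta(d)$ layers. With upper bounds on the cells, one flow can check an arbitrary collection of constraints on disjoint lines. A constant number of layers then suffices when $m\ge n^\varepsilon$.

### 4.1 Clauses and batches

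Let $q:=2^g$. An *array* has $q$ columns, and its rows are grouped into *pages* of $q$ rows. Each page has a type in $\{0,1,2\}$. A *line* is a row or a column of the array.

A set $Z$ of positions is *marked*. A *clause* is a set of two or three marked positions on a common line. Given a collection of clauses, a *solution* is a set $Y\subseteq Z$ containing exactly one position of each clause. A *batch* is a set of clauses such that no line meets two of them, and the pages they meet have distinct types.

**Lemma 4.1** *Let $q\ge2\Delta+2$, $g\le h$ and $\nu\le2^{g+h}/(16\Delta^2)$. There is an array with $O(h2^h/g)$ rows, a collection of clauses split into $O(h2^h/g)$ batches, and marked positions $y_v$ for $v\in V(G)$, such that the sets $\{v:y_v\in Y\}$ given by solutions $Y$ are exactly the stable sets of $G$.*

**Proof.** For each vertex $v$, create a group consisting of $y_v$ and an element $y_{ve}$ for each edge $e\ni v$, with clauses $\{y_v,y_{ve}\}$. For each edge $e=vv'$, create a group $\{y'_{ve},y'_{v'e},y_e\}$, which is itself a clause. Add the clauses $\{y_{ve},y'_{ve}\}$, called *links*. A solution contains $y'_{ve}$ exactly when it contains $y_v$, so solutions correspond to stable sets.

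*The base layer.* Take $2^h$ rows. Put the vertex groups in one half of them and the edge groups in the other, each group within one row and at most $\lfloor q/(2\Delta+2)\rfloor$ groups per row. The bound on $\nu$ leaves enough room, and each row receives at most $q/2$ elements.

The links form a loopless multigraph on the rows, of maximum degree at most $q/2$. Color its edges properly with $q$ colors by the greedy method, and place both ends of each link in the column given by its color. Place the other elements in free positions of their rows. Every clause now lies on a line.

*Routing the links.* Apply Fact 3 in dimension $h$, and cut the sequence of $2h-1$ steps into $R:=\lceil(2h-1)/g\rceil$ runs of at most $g$ steps. Choose a *window* $W_r$ of exactly $g$ coordinates containing those that run $r$ may change.

Call the base layer 0, with type 0 and window $W_1$. For $r=1,\dots,R$, add layers $2r-1$ and $2r$, with types 1 and 2 and window $W_r$. Index the rows of each layer by $\{0,1\}^h$ and the columns by $\{0,1\}^g$. A page consists of the rows of a layer that agree outside its window, and it has the type of that layer.

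For a layer $\ell$ with window $W$, let $\langle\ell,x,j\rangle$ be its position in column $j$ and row $x\oplus j^W$. Here $j^W$ equals $j$ on $W$ and 0 elsewhere. Each position has exactly one such name.

For each column $j$, choose a permutation of $\{0,1\}^h$ that maps $x$ to $x'$ whenever a link joins $y_{ve}=\langle0,x,j\rangle$ to $y'_{ve}=\langle0,x',j\rangle$. Let $x=x_0,x_1,\dots,x_R=x'$ be the images of $x$ after the successive runs. Replace the link by the path
$$\langle0,x_0,j\rangle,\ \langle1,x_0,j\rangle,\ \langle2,x_1,j\rangle,\ \langle3,x_1,j\rangle,\ \dots,\ \langle2R,x_R,j\rangle,\ \langle0,x_R,j\rangle,$$
marking its positions and making each consecutive pair a clause. The paths are disjoint. Each has an odd number of clauses, so it imposes the same condition on its ends as the link did.

*Forming batches.* The clauses from layer $2r$ to layer $2r+1$, taken modulo $2R+1$, keep $x$ fixed. For given $r$ and $x$, they use different columns, different rows, and only two pages, of different types. This gives at most $(R+1)2^h$ batches.

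Every other clause lies in one page of layer 0, or in two corresponding pages of layers $2r-1$ and $2r$. These clauses thus form $(R+1)2^h/q$ families. Within a family, a line meets at most $2\Delta q$ clauses and a clause meets at most four lines. Greedy coloring splits each family into at most $8\Delta q$ batches. Since $R=O(h/g)$, the lemma follows. □

### 4.2 The table

We describe the table through its network. An arc of capacity $u$ is realized by a cell with range $[0,u]$. The cell has value 0 if the arc leaves a row, and value $u$ if it leaves a column. In both cases the opposite arc has capacity 0. Unused cells have range $[0,0]$, and totals have $lb=ub=0$.

Each line $\ell$ of the array has two nodes, $\ell^+$ and $\ell^-$. The nodes of array columns are called *inputs* and are columns of the table. The nodes of array rows are called *page nodes* and are rows of the table. Each marked position has a *block* of four arcs of capacity 1, from its two inputs to its two page nodes. Let $\mu(v,P)$ be the number of marked positions of page $P$ in the array column of input $v$.

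The table has further columns, called *exits*, of two kinds.

- There are $2q$ *outputs* for each type. The $2q$ nodes of each page are joined one-to-one, by arcs, to the outputs of its type.
- Number the pages by binary strings of a common length $O(h)$. A page $P$ of type $\theta$ and number $p$ has the set of *address exits* $A_P:=\{(\theta,b,p_b): b\text{ a position of }p\}$. Each node of $P$ has an arc to each member of $A_P$.

A *test* $k=(\mathcal P,b)$ consists of a set $\mathcal P$ of *selected* pages of distinct types, and nonnegative integers $b(v)$ for the inputs and the nodes of these pages. The sum of $b$ over the inputs must equal its sum over the page nodes. The tests are listed in Section 4.3.

A test determines supplies and demands.

- Input $v$ has supply $b(v)+\sum_{P\notin\mathcal P}\mu(v,P)$.
- An output joined to a node $v$ of a selected page has demand $b(v)$. There is at most one such node. Other outputs have demand 0.
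- Address exits start with demand 0. For each $P\notin\mathcal P$, choose an exit $\alpha_P\in A_P$ that is in no selected address, and add $2|Z\cap P|$ to its demand. Such an exit exists because at most one selected page has the type of $P$.

Total supply equals total demand. Let $K$ be one more than the largest demand in any test, and let $L$ be $K$ times the number of exits. Arcs from page nodes to exits have capacity $L$. Add a row $z$, a column $t$, an arc of capacity $K$ from each exit to $z$, and an arc of capacity $L$ from $z$ to $t$.

Finally, add a row $s_k$ for each test $k$. Its arc to an input has capacity equal to the supply. Its arc to an exit has capacity $K$ minus the demand. The cell $(s_k,t)$ has value $L$ and range $[0,L]$, and it is sensitive with $LPL=L$ and $UPL=0$. No other cell is sensitive.

Cells outside the blocks have weight 0, so we may assume that they are all suppressed. Let $X$ be the set of suppressed block arcs. The arcs leaving $s_k$ have total capacity $L$, as do the arcs entering $z$. The other test rows can be entered only from $t$. Therefore:

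> $(*)$ Cell $(s_k,t)$ is protected if and only if the supplies of test $k$ can be shipped to its demands through $X$ and the arcs from page nodes to exits.

Call $X$ *balanced* if it has exactly $\mu(v,P)$ arcs from $v$ into $P$, for every input $v$ and page $P$. Say that $X$ *passes* $(\mathcal P,b)$ if its arcs into selected pages can be given flows in $[0,1]$ whose sum is $b(v)$ at every input and every selected page node $v$.

**Lemma 4.2** *If $X$ is balanced, then $(s_k,t)$ is protected if and only if $X$ passes test $k$.*

**Proof.** If $X$ passes, saturate in addition its arcs into each unselected page $P$, and forward that flow to $\alpha_P$. This gives the shipment in $(*)$.

Conversely, take such a shipment. Address exits with positive demand are reached only from unselected pages. Their total demand equals the number of arcs of $X$ into those pages. All these arcs are thus saturated, and none of their flow reaches an output. Selected pages send flow only to outputs, so the remaining flow shows that $X$ passes. □

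### 4.3 The tests

We use three families of tests.

*Counting tests* are $(\emptyset,0)$ and $(\{P\},0)$ for each page $P$.

There is a *line test* $(\{P\},b)$ for each page $P$ and each line $\ell$ that is a column or a row of $P$. Let $Z'$ be the set of marked positions of $P$ on $\ell$. Put $b=|Z'|$ at both nodes of $\ell$. Put $b=1$ at both nodes of each line that crosses $\ell$ in a position of $Z'$, and $b=0$ elsewhere.

These two families force each block to store one bit. Call $X$ *regular* if it contains exactly a perfect matching of each block. For regular $X$, let $Y(X)$ be the set of marked positions whose matching joins the two nodes with sign $+$.

**Lemma 4.3** *If $X$ protects the cells of all counting and line tests, then $|X|\ge2|Z|$, and equality implies that $X$ is regular. Conversely, every regular $X$ is balanced and protects these cells.*

**Proof.** By $(*)$ for $(\emptyset,0)$, each input $v$ has at least $\sum_P\mu(v,P)$ arcs in $X$. These bounds add up to $2|Z|$.

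Suppose $|X|=2|Z|$, so that they are all tight. In the test $(\{P\},0)$, every exit reachable from $P$ has demand 0. Hence $v$ has at least $\sum_{Q\ne P}\mu(v,Q)$ arcs into other pages, and at most $\mu(v,P)$ into $P$. Summing over $P$ shows that $X$ is balanced.

By Lemma 4.2, $X$ passes the line tests. The tests for the row and the column of a marked position force each of its four nodes to meet an arc of $X$ in its block. Each block thus contains at least two arcs of $X$. It therefore contains exactly two, and they form a perfect matching.

A regular $X$ is clearly balanced. It passes the counting tests with the zero flow, and a line test by saturating its arcs in the blocks of $Z'$. Lemma 4.2 applies again. □

The third family uses the effect seen in Figure 1, which goes back to Ryser's work on 0–1 matrices with given totals [20]. For each batch $\{C_1,\dots,C_r\}$ we define a *batch test*, which selects the pages met by the batch.

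Give *rank* $i$ to the lines that meet $C_i$, and to their nodes. Call a marked position *forward* if both its lines have ranks and the rank of its column is smaller than that of its row. Put $b=0$ at nodes without a rank, and $b=b_1+b_2$ at the others. Here $b_1(v)$ is the number of forward positions on the line of $v$. For a clause $C_i$ lying on line $\ell$,
$$b_2(\ell^+)=1,\qquad b_2(\ell^-)=|C_i|-1,\qquad b_2(\lambda^+)=1,\qquad b_2(\lambda^-)=0,$$
where $\lambda$ ranges over the $|C_i|$ lines that cross $\ell$ in $C_i$. Within rank $i$, the sum of $b_2$ is $|C_i|$ both over the inputs and over the page nodes. The two sums of $b_1$ also agree, so this is a test.

**Lemma 4.4** *A regular $X$ passes a batch test if and only if $Y(X)$ contains exactly one position of each clause of the batch.*

**Proof.** Let $f$ be a flow showing that $X$ passes. It uses only arcs $(v,v')\in X$ between nodes with ranks, and over these arcs
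$$\sum_{(v,v')}f_{vv'}\big(\operatorname{rank}v'-\operatorname{rank}v\big)=\sum_{\text{page nodes }v'}b(v')\operatorname{rank}v'-\sum_{\text{inputs }v}b(v)\operatorname{rank}v.\tag{2}$$

On the right, the terms from $b_2$ cancel rank by rank. What remains is twice the sum of the rank differences of the forward positions. As $X$ has two arcs per block, this is the largest value that the left side can take with $0\le f\le1$. Hence $f=1$ on every arc that increases the rank, and $f=0$ on every arc that decreases it.

The saturated arcs account for exactly $b_1$. So $X$ passes if and only if $b_2$ can be realized on the arcs between nodes of equal rank. For rank $i$, these are the arcs of $X$ in the blocks of $C_i$.

Each node of a crossing line $\lambda$ meets just one of these arcs. The arc at $\lambda^+$ must carry 1 and the arc at $\lambda^-$ must carry 0. The resulting flow is $|C_i\cap Y(X)|$ at $\ell^+$ and $|C_i\setminus Y(X)|$ at $\ell^-$. This agrees with $b_2$ exactly when $|C_i\cap Y(X)|=1$. □

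**Theorem 4.1** *Let $2^g\ge2\Delta+2$, $g\le h$ and $\nu\le2^{g+h}/(16\Delta^2)$. In time $2^{O(h)}$ one can construct a bounded instance that encodes $G$, has data bounded by $2^{O(h)}$, and has $O(h2^h/g)$ rows and $O(2^g+h)$ columns.*

**Proof.** Use the array of Lemma 4.1. There are $O(q)$ counting and line tests per page, and one test per batch. This gives the number of rows. The columns are $2q$ inputs, $6q$ outputs, $O(h)$ address exits and $t$.

By Lemmas 4.2–4.4, every feasible $X$ has $|X|\ge2|Z|$. The feasible sets with $|X|=2|Z|$ are exactly the regular sets for which $Y(X)$ is a solution.

In the block of $y_v$, choose a cell $c_v$ whose arc joins nodes of opposite signs. For regular $X$, we have $c_v\in X$ if and only if $y_v\notin Y(X)$. Consider the face on which all cells outside the blocks are suppressed and $|X|=2|Z|$. Since vertex covers are the complements of stable sets, its projection on the cells $c_v$ is $VC(G)$.

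Give weight $\nu+2$ to the cells $c_v$, and weight $\nu+1$ to the other block cells. A pattern in this face weighs at most $2|Z|(\nu+1)+\nu$, which is less than the weight of any pattern with $|X|>2|Z|$. The optimal value is therefore $2|Z|(\nu+1)+\tau(G)$. □

Adding rows and columns of unused cells preserves the encoding.

## 5 Lower bounds

Fix $\varepsilon\in(0,1]$ and a sufficiently large absolute constant $C$. Recall that $m\le n$ and $\kappa=\min\{nm,2^m\}$. We consider three cases:

- **(a)** positive instances with $m\ge\varepsilon\log n$, and $\varphi:=\kappa/(\log\kappa)^C$;
- **(b)** positive instances with $m\ge(1+\varepsilon)\log n$, and $\varphi:=nm/\log n$;
- **(c)** bounded instances with $m\ge C\log n$, and $\varphi:=nm\log m/\log n$.

**Lemma 5.1** *In each case there is $c=c(\varepsilon)>0$ such that, for large $n$, every $G$ with $\nu\le c\varphi$ is encoded by an $n\times m$ instance of that class. The construction time and the finite data are bounded by a fixed power of $n$.*

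**Proof.** Since tables can be padded, it suffices to use at most $n$ rows and $m$ columns. Let $\eta>0$ be a small constant. In every choice below, $g+h=O(\log n)$.

(b) Take the largest $g,h$ with $2^g\le\eta m$ and $2^h\le\eta n/\log n$. Theorem 3.1 uses $O(\eta n)\le n$ rows. It uses at most $m/(1+\varepsilon)+O(\eta m+\log m)\le m$ columns. Moreover, $2^{g+h}=\Omega(\varphi)$.

(a) If $m\ge2\log n$, use (b). Otherwise $m/2\le\log\kappa\le m$. Take $g=1$ and $h=\lfloor\log\kappa-C'\log m\rfloor$ for a large constant $C'$. Theorem 3.1 uses $O(nm^{2-C'})\le n$ rows and $h+O(\log m)\le m$ columns. Moreover, $2^{g+h}\ge\kappa/(2\log\kappa)^{C'}$.

(c) Take the largest $g,h$ with $2^g\le\eta m$ and $2^h\le\eta n\log m/\log n$. We have $g\le h$ because $m/\log m\le n/\log n$. Also $g\ge\frac12\log m$ for large $n$. Theorem 4.1 uses $O(\eta n)\le n$ rows and $O(\eta m+\log n)\le m$ columns, and $2^{g+h}=\Omega(\varphi)$. □

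Say that $m=m(n)$ *grows regularly* if it is computable in time polynomial in $n$, and $0\le m(n+1)-m(n)\le1$ for large $n$. Examples are $n$, $\lceil\sqrt n\rceil$ and $\lceil2\log n\rceil$.

**Theorem 5.1** *Assume ETH. Let $m(n)$ grow regularly and satisfy the condition of case (a), (b) or (c) for large $n$. No algorithm solves the $n\times m(n)$ instances of that case in time $2^{o(\varphi)}$, even when their finite data are integers bounded by a suitable fixed power of $n$.*

**Proof.** Given a graph of maximum degree 3 with $\nu$ vertices, take the least sufficiently large $n$ with $c\varphi\ge\nu$. Since $\varphi\ge n^{\varepsilon/2}$ for large $n$, this $n$ is polynomial in $\nu$. Since $\varphi$ grows by at most a constant factor from $n-1$ to $n$, we have $\varphi=O(\nu)$. By Lemma 5.1, the algorithm would compute $\tau(G)$ in time $2^{o(\nu)}$, contradicting Fact 1. □

**Corollary 5.1** *Assume ETH, polynomially bounded integer data, and regularly growing $m$.*

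*(i) For $m\ge n^\varepsilon$, bounded instances can be solved in time $2^{O(nm)}$ but not in time $2^{o(nm)}$.*

*(ii) Positive instances can be solved in time $2^{o(n)}$ if $m\le(1-\varepsilon)\log n$, but not if $m\ge(1+\varepsilon)\log n$.*

*(iii) For no $\gamma\in(1,2)$ can all positive instances be solved in time $2^{O(\gamma^m)}n^{O(1)}$.*

**Proof.** Combine Theorems 2.1 and 5.1. For (iii), use case (a) with $m=\lfloor\log n\rfloor$, so that $\varphi=2^m/m^C$. □

For square tables, these bounds separate CSP from the bridgeless subgraph relaxation of [5]. That problem has an optimal solution whose non-sensitive edges form a forest, because one edge of any cycle of such edges can be dropped. Enumerating forests solves it in time $2^{O(n\log n)}$.

The next result needs no complexity assumption.

**Theorem 5.2** *In each of the cases (a), (b) and (c), for all large $n$ and every admissible $m$, there is an $n\times m$ instance with polynomially bounded integer data such that every linear or semidefinite extended formulation of its polytope has size $2^{\Omega(\varphi)}$.*

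**Proof.** Encode the graph of Fact 2 with $\lfloor c\varphi\rfloor$ vertices. Passing to a face or to a projection does not increase the least size of a formulation. □

The upper bounds of Table 1 also hold for formulations. One can use a variable for each feasible pattern, or a unit flow through the acyclic state graph of Theorem 2.1. In particular, the worst-case size for bounded instances with $m\ge n^\varepsilon$ is $2^{\Theta(nm)}$.

Some inequalities of [5] cut off feasible patterns that are not minimal. This freedom does not avoid Theorem 5.2. Suppose a polyhedron $Q$ yields the CSP optimum for all nonnegative weights. Then $Q$ has the same dominant as the CSP polytope. That polytope is the intersection of its dominant with the unit cube, because feasibility is preserved by supersets. A linear formulation of $Q$ thus gives one of the CSP polytope with only $O(nm)$ more inequalities.

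## 6 Conclusions

Under ETH, no choice of cuts, branching rules or preprocessing gives an exact CSP algorithm with a worst-case exponent of smaller order than that of exhaustive search, on bounded tables with $m\ge n^\varepsilon$. On positive tables with $m\ge\varepsilon\log n$, the better of exhaustive search and a simple dynamic program has the optimal exponent up to polylogarithmic factors. The practical success reported in [5] must therefore rest on properties of the data.

Two questions remain open. For square positive tables, our bounds on the exponent differ by a factor $\log n$. Also, our protection levels are chosen cell by cell, and we do not know the right exponent when every level is a fixed percentage of the cell value.
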